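# Strongly Exposed Points of Almost All Convex Sets, Property α and Applications

Claude

*Autonomous unpublished manuscript*

## Introduction

Our starting point is the last section of Georgiev's paper [5], where the strong Drop theorem leads to three generic results in a Banach space $E$. If $E^*$ is separable, almost every closed convex bounded set is the closed convex hull of its strongly exposed points [5, Theorem 4.7]. If $E$ is separable, almost every continuous sublinear functional is Fréchet differentiable on a dense $G_\delta$ set [5, Theorem 4.8]. Again for separable $E$, given a closed set, almost every equivalent norm makes the nearest point problem well posed at almost every point [5, Theorem 4.11]. Separability enters through the Kuratowski–Ulam theorem. In [6] it was replaced, for the results on convex sets, by renorming hypotheses of Mazur intersection type.

We determine exactly when the first conclusion holds: $E$ must contain a set of cardinality $\operatorname{dens}E$, no point of which lies in the closed convex hull of the others. Thus every Banach space satisfies an alternative. Either almost every closed convex bounded set is the closed convex hull of its strongly exposed points, or no such set with nonempty interior is.

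The proof rests on an approximation theorem connected with norm attaining operators. Schachermayer [20] introduced property α as a sufficient condition for property A of Lindenstrauss [15]. He showed that weakly compactly generated spaces can be renormed to have it, and separable spaces within a factor $3+\varepsilon$. Godun and Troyanski [7] obtained such a renorming whenever there is a biorthogonal system of cardinality $\operatorname{dens}E$. Partington [18] obtained the dual property β in every space, again within $3+\varepsilon$. To our knowledge, the factor $1+\varepsilon$ was known only for special classes of spaces (see [4, 20]; for recent accounts see [10, 13]).

We prove that if $E$ has one equivalent norm with property α, then such norms are dense. Moreover, almost every equivalent norm then has property A, and almost every closed convex bounded set obeys a variational principle for convex Lipschitz functions. This applies to every separable space and to $\ell_\infty$. For comparison, the theorems of Bourgain [1] and Stegall [21], which concern all closed convex bounded sets, require the Radon–Nikodým property.

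The other two results of [5] behave differently. The second holds in every Banach space. Among spaces of density at least the continuum, the third holds only in the reflexive ones.

Section 1 contains the statements and Section 2 the approximation theorem. Its applications are in Section 3. Section 4 treats dual spaces and nearest points.

## 1. The Statements

Throughout, $E$ is an infinite-dimensional real Banach space with closed unit ball $B$, and $S^*$ is the unit sphere of $E^*$. Put $\sigma_A(f)=\sup f(A)$, with $\sigma_\emptyset=-\infty$ and $d(x,\emptyset)=+\infty$. Inequalities between support functions are understood on $S^*$. We use the separation theorem in the following form: for $\delta>0$,

$$d(x,\operatorname{co}A)\ge\delta\iff g(x)\ge\sigma_A(g)+\delta\ \text{ for some } g\in S^*. \tag{1}$$

Let $\mathcal V$ be the complete metric space of nonempty closed convex bounded subsets of $E$, with the Hausdorff metric $h(C,K)=\sup_{S^*}|\sigma_C-\sigma_K|$. Its members with nonempty interior form an open dense set. Let $\mathcal V^*$ be the corresponding space of nonempty $w^*$-compact convex subsets of $E^*$.

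Let $P$ be the Baire space of equivalent norms, with the metric of uniform convergence on $B$. Let $\mathcal B\subset\mathcal V$ consist of their unit balls $B_p$. The map $p\mapsto B_p$ is a homeomorphism of $P$ onto $\mathcal B$. "Almost every" refers to a residual subset of the space in question.

A function *attains a strong maximum* on $C$ if every maximizing sequence in $C$ converges. When the function is a member of $E^*$, it *strongly exposes* $C$, and the limit is a strongly exposed point. The set of these points is denoted by $\operatorname{sexp}C$. Each of them is a *denting point*: for every $\varepsilon>0$, it lies outside the closed convex hull of the points of $C$ at distance at least $\varepsilon$ from it.

A norm $p$ has *property A* if, for every Banach space $Y$, the norm attaining operators from $(E,p)$ to $Y$ are dense. It has *property α* (resp. *property β*) if there are $\rho<1$ and pairs $(x_i,f_i)\in E\times E^*$ such that

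$$p(x_i)=p^*(f_i)=f_i(x_i)=1,\qquad |f_i(x_j)|\le\rho\quad(i\ne j),$$

and $B_p=\overline{\operatorname{co}}\{\pm x_i\}$ (resp. $p=\sup_i|f_i|$).

A set $Z$ is *convexly independent* if $d(z,\operatorname{co}(Z\setminus\{z\}))>0$ for every $z\in Z$. Uncountable sets of this kind are studied in [8]. If all these distances are at least $\delta$, we call $Z$ *$\delta$-independent*. A bounded set which is $\delta$-independent for some $\delta>0$ is *uniformly independent*. An *α-polytope* is the closed convex hull of a nonempty uniformly independent set. Convexly independent sets are discrete, so their cardinality is at most $\operatorname{dens}E$.

**Theorem 1.1** (approximation theorem). *The following are equivalent:*

(i) *$E$ contains a uniformly independent set of cardinality $\operatorname{dens}E$;*

(ii) *the α-polytopes are dense in $\mathcal V$;*

(iii) *the norms with property α are dense in $P$;*

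(iv) *some equivalent norm has property α.*

Every separable space satisfies (i), since a normalized basic sequence is uniformly independent. So does $\ell_\infty$, which contains $\ell_1(\mathfrak c)$. By [7], (iv) holds whenever $E$ has a biorthogonal system of cardinality $\operatorname{dens}E$.

**Theorem 1.2** (the alternative). *The following are equivalent:*

(a) *$E$ contains a convexly independent set of cardinality $\operatorname{dens}E$;*

(b) *$C=\overline{\operatorname{co}}\operatorname{sexp}C$ for almost every $C\in\mathcal V$;*

(c) *$B_p=\overline{\operatorname{co}}\operatorname{sexp}B_p$ for almost every $p\in P$;*

(d) *the denting points of some $C\in\mathcal V$ span a dense subspace of $E$.*

*If these conditions fail, no member of $\mathcal V$ with nonempty interior is the closed convex hull of its denting points. If $E$ is separable, or $\operatorname{dens}E$ has uncountable cofinality, they are also equivalent to* (i)–(iv).

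**Theorem 1.3** (variational principle for almost all sets). *Let $E$ satisfy* (i). *Then almost every $C\in\mathcal V$, and almost every $C\in\mathcal B$, has the following property: for every convex Lipschitz $\varphi:E\to\mathbb R$, the set*

$$\{f\in E^*:\ \varphi+f\text{ attains a strong maximum on }C\}$$

*is a dense $G_\delta$ subset of $E^*$. Moreover, almost every equivalent norm on $E$ has property A.*

**Theorem 1.4.** *For every $E$, the norms with property β are dense in $P$. Almost every continuous sublinear functional on $E$, and almost every equivalent norm, is Fréchet differentiable on a dense $G_\delta$ set. Almost every member of $\mathcal V^*$ is the $w^*$-closed convex hull of its $w^*$-strongly exposed points.*

For a nonempty closed set $M$ and $p\in P$, the nearest point problem is *well posed at $x$* if every sequence in $M$ minimizing $p(x-\cdot)$ converges.

**Theorem 1.5.** *Let $\operatorname{dens}E\ge\mathfrak c$. The following are equivalent:*

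(A) *$E$ is reflexive;*

(B) *for every nonempty closed $M$ and almost every $p\in P$, the nearest point problem is well posed on a dense $G_\delta$ subset of $E$.*

*If $E$ is not reflexive, there is a single closed set $M$ such that, for every $p\in P$, the problem fails to be well posed at all points of some nonempty open set.*

## 2. The Approximation Theorem

The idea is to move a point $b$ of a convex set $C$ to $b+tu_i$, where $\{u_i\}$ is uniformly independent. The moved points are independent when $b$ almost maximizes a functional that singles out $u_i$. This handles one part of $C$. The remainder is approximated by uniformly separated pieces on which the functionals attached to the $u_i$ have smaller suprema. The procedure can therefore be repeated, and it stops after finitely many steps.

The first lemma joins independent sets together. It uses the tilting of functionals familiar from the theory of dentability (see [2]).

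**Lemma 2.1.** *Let $R\ge1$, $\delta,\eta\in(0,1]$ and $\delta'=\eta\delta^2/(128R^2)$. Let a nonempty set $Z\subset RB$ be partitioned into $\delta$-independent pieces. Suppose that every piece $Y$, with at most one exception, satisfies*

$$d(z,\operatorname{co}(Z\setminus Y))\ge\delta\qquad(z\in Y).$$

*Then the $\delta'$-independent set $Z'=\{z\in Z:d(z,\operatorname{co}(Z\setminus\{z\}))\ge\delta'\}$ satisfies $\sigma_{Z'}\ge\sigma_Z-\eta$.*

**Proof.** Put $\lambda=\eta/(4R)$, $\gamma=\lambda\delta/2$ and $\mu=\gamma/(4R)$, so that $\delta'=\mu\delta/4$. Fix $f\in S^*$. We first find a piece $Y$ and a functional $f_1$ with

$$\|f_1-f\|\le\lambda,\qquad \sigma_{Z\setminus Y}(f_1)\le\sigma_Z(f_1)-\gamma. \tag{2}$$

If all $z\in Z$ with $f(z)>\sigma_Z(f)-\gamma$ belong to the exceptional piece, take that piece and $f_1=f$. Otherwise some such $z$ belongs to another piece $Y$. Choose $g\in S^*$ with $g(z)\ge\sigma_{Z\setminus Y}(g)+\delta$ and put $f_1=f+\lambda g$. For $z'\in Z\setminus Y$ we have $f_1(z-z')\ge-\gamma+\lambda\delta=\gamma$, which gives (2).

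Choose $y\in Z$ with $f_1(y)>\sigma_Z(f_1)-\mu\delta/2$. By (2), $y\in Y$. Take $e\in S^*$ with $e(y)\ge\sigma_{Y\setminus\{y\}}(e)+\delta$ and put $f_2=f_1+\mu e$. For $z\in Y\setminus\{y\}$ we have $f_2(y-z)\ge\mu\delta/2$. For $z\in Z\setminus Y$,

$$f_2(y-z)\ge\gamma-\mu\delta/2-2R\mu\ge\mu\delta/2.$$

Since $\|f_2\|\le2$, we obtain $y\in Z'$. Finally, $f(y)\ge\sigma_Z(f)-2R\lambda-\mu\delta/2\ge\sigma_Z(f)-\eta$. ∎

The next lemma replaces an arbitrary family of slices by uniformly separated convex sets. It is an approximate, uniform counterpart of the Stone type refinements used in renorming theory [17]. The proof attaches to $C$ a maximal family of small drops.

**Lemma 2.2.** *Let $C\subset2B$ be nonempty and convex, $\Phi\subset S^*$ and $0<r\le1$. There are functionals $k_l\in\Phi$ and nonempty convex sets $M_l\subset C+rB$, indexed by a possibly empty set $\Lambda$, such that*

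$$k_l\ge\sigma_C(k_l)+r^2/4\ \text{ on }M_l,\qquad k_l\le\sigma_C(k_l)\ \text{ on }M_j\quad(j\ne l), \tag{3}$$

$$\sup_{l}\sigma_{M_l}(f)\ge\sigma_C(f)-7r\qquad(f\in\Phi). \tag{4}$$

**Proof.** By Zorn's lemma there is a maximal set of pairs $(y_l,k_l)\in(C+rB)\times\Phi$ with

$$k_l(y_l)\ge\sigma_C(k_l)+r/2,\qquad k_l(y_j)\le\sigma_C(k_l)\quad(j\ne l).$$

Define

$$M_l=\{w\in C+rB:\ k_l(w)\ge\sigma_C(k_l)+r^2/4,\ \ k_j(w)\le\sigma_C(k_j)\text{ for all }j\ne l\}.$$

These sets are convex, $y_l\in M_l$, and (3) holds.

Let $f\in\Phi$. If $f(y_l)>\sigma_C(f)$ for some $l$, then (4) is clear. Suppose there is no such $l$. Choose $a\in C$ and $y\in a+rB$ with $f(y)\ge\sigma_C(f)+r/2$. Then $f\ge\sigma_C(f)-r/2$ on $[a,y]$. The pair $(y,f)$ is not in our family, so maximality gives $k_l(y)>\sigma_C(k_l)$ for some $l$.

The Lipschitz function $\psi=\sup_l(k_l-\sigma_C(k_l))$ therefore satisfies $\psi(a)\le0<\psi(y)$. Take $y'\in[a,y]$ with $\psi(y')=0$, and then $l$ with $k_l(y')\ge\sigma_C(k_l)-r^2/4$. Put $w=(1-r)y'+ry_l$. We have

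$$k_l(w)\ge\sigma_C(k_l)-r^2/4+r^2/2,\qquad k_j(w)\le\sigma_C(k_j)\quad(j\ne l).$$

Hence $w\in M_l$. Since $\|w-y'\|\le6r$, we get $f(w)\ge\sigma_C(f)-7r$. ∎

For the next two results assume (i), and put $\kappa=\operatorname{dens}E$. After scaling, (1) provides $L>0$, vectors $u_i\in B$ and functionals $v_i\in E^*$, $i<\kappa$, such that

$$\|v_i\|\le L,\qquad v_i(u_i-u_j)\ge3\quad(j\ne i). \tag{5}$$

Call $J\subset\kappa$ *small* if $|J|<\kappa$. A set $C$ has *height at most $s$* if $\sigma_C(v_i)\le s$ for all $i$ outside a small set. Fix $\theta\in(0,1)$. Given $s$ and a convex set $C$ of height at most $s$, put

$$C_i=\{x\in C:v_i(x)>s-\theta\},$$

$$T=\Big\{a\in C:\ d\Big(a,\operatorname{co}\bigcup_{i\notin J}C_i\Big)\le\theta\text{ for every small }J\Big\}.$$

**Lemma 2.3.** *For each $\eta\in(0,1]$ there is $\delta>0$, depending only on $\eta$ and $L$, with the following property. For every nonempty convex $C\subset2B$ of height at most $s$, there is a $\delta$-independent set $Z\subset C+\eta B$ with $\sigma_Z\ge\sigma_T-2\theta-\eta$.*

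**Proof.** If $T$ is empty, take $Z=\emptyset$. Otherwise put $t=\eta/4$ and $t'=t/(8(L+1))$. Let $A_i$ be the set of those $b\in C$ for which there is $f\in S^*$ with

$$(f+v_i)(b)\ge\sigma_C(f+v_i)-t/2. \tag{6}$$

Suppose $\sigma_C(v_i)\le s$. Given $f\in S^*$, choose $b\in C$ satisfying (6). For every $x\in C_i$,

$$f(b)\ge f(x)+v_i(x)-v_i(b)-t/2\ge f(x)-\theta-t/2.$$

Thus $\sigma_{A_i}\ge\sigma_{C_i}-\theta-t/2$ for all $i$ outside a small set. Consequently

$$d\Big(a,\operatorname{co}\bigcup_{i\notin J}A_i\Big)<2\theta+t\qquad(a\in T,\ J\text{ small}).$$

Let $\{a_\xi:\xi<\kappa\}$ be dense in $T$. A union of fewer than $\kappa$ finite sets is small. We can therefore choose recursively pairwise disjoint finite sets $I_\xi\subset\kappa$, and nonempty finite sets $F_i\subset A_i$ for $i\in I_\xi$, such that

$$d\Big(a_\xi,\operatorname{co}\bigcup_{i\in I_\xi}F_i\Big)<2\theta+t. \tag{7}$$

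For each chosen $i$, take a biorthogonal system $(w_{i,b},w^*_{i,b})_{b\in F_i}$ such that $\|w_{i,b}\|\le1$, $\|w^*_{i,b}\|\le2$, and the functionals vanish on $F_i$. It is obtained by lifting an Auerbach basis of an $|F_i|$-dimensional subspace of $E/\operatorname{span}F_i$. The set

$$Y_i=\{b+tu_i+t'w_{i,b}:b\in F_i\}$$

is then $t'/2$-independent.

Let $z\in Y_i$ come from $b\in F_i$, and let $f$ be as in (6). If $z'\in Y_j$ with $j\ne i$, then (5) and (6) give

$$(f+v_i)(z-z')\ge-t/2+t(3-2)-2(L+1)t'=t/4.$$

Hence the $Y_i$ are disjoint and $d(z,\operatorname{co}\bigcup_{j\ne i}Y_j)\ge2t'$. Their union $Y$ lies in $C+\eta B\subset3B$, and $\sigma_Y\ge\sigma_T-2\theta-3t$ by (7). Apply Lemma 2.1 to $Y$, with $3,\ t'/2,\ t$ in place of $R,\ \delta,\ \eta$. ∎

In the following induction the error $2\theta$ is incurred only once. This is essential, since the number of steps is of order $L/\theta$.

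**Proposition 2.4.** *For every real $s$ the following assertion holds.*

$H(s)$: *For all $R\in(0,2)$ and $\eta\in(0,1]$ there is $\delta>0$ such that every nonempty convex $C\subset RB$ of height at most $s$ admits a $\delta$-independent set $Z\subset C+\eta B$ with $\sigma_Z\ge\sigma_C-2\theta-\eta$.*

**Proof.** For $s\le-2L$ there is no such $C$. It suffices, therefore, to deduce $H(s)$ from $H(s-\theta/2)$.

Given $R$ and $\eta$, put $\lambda=\eta/20$ and choose $r>0$ with

$$r\le\lambda\theta/4,\qquad Lr\le\theta/2,\qquad R+r<2.$$

Put $\eta_1=r^2/16$. Choose $\delta_1\in(0,r^2/8]$ which works in Lemma 2.3 for $\eta_1$, and in $H(s-\theta/2)$ for $R+r$ and $\eta_1$. None of these numbers depends on $C$.

Let $C$ be as in $H(s)$. Let $\Phi$ consist of those $k\in S^*$ for which

$$\sigma_{C_i}(k)\le\sigma_C(k)-r\quad\text{for all $i$ outside some small set }J(k).$$

Take $k_l$ and $M_l$ from Lemma 2.2. If $w\in M_l$, choose $x\in C$ with $\|w-x\|\le r$. By (3), $k_l(x)>\sigma_C(k_l)-r$. For $i\notin J(k_l)$ it follows that $x\notin C_i$, and so

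$$v_i(w)\le s-\theta+Lr\le s-\theta/2.$$

Thus $M_l$ has height at most $s-\theta/2$.

The induction hypothesis and Lemma 2.3 give $\delta_1$-independent sets $Z_l\subset M_l+\eta_1B$ and $Z_T\subset C+\eta_1B$ with

$$\sigma_{Z_l}\ge\sigma_{M_l}-2\theta-\eta_1,\qquad \sigma_{Z_T}\ge\sigma_T-2\theta-\eta_1.$$

Their union $Z$ lies in $C+\eta B\subset3B$. By (3), $k_l$ is at least $\sigma_C(k_l)+3r^2/16$ on $Z_l$, and at most $\sigma_C(k_l)+r^2/16$ on $Z_T$ and on every $Z_j$ with $j\neq l$. Hence these sets are disjoint and satisfy the separation hypothesis of Lemma 2.1 with constant $\delta_1$, the exceptional piece being $Z_T$.

We claim that

$$\sigma_Z\ge\sigma_C-2\theta-12\lambda. \tag{8}$$

Given $f\in S^*$, choose $a\in C$ with $f(a)>\sigma_C(f)-r$. If $a\in T$, the estimate for $Z_T$ gives (8) at $f$.

If $a\notin T$, there are a small set $J$ and $g\in S^*$ with $g(a)\ge\sigma_{C_i}(g)+\theta$ for all $i\notin J$. For such $i$ and $x\in C_i$,

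$$(f+\lambda g)(a-x)\ge-r+\lambda\theta\ge3r.$$

Therefore $k=(f+\lambda g)/\|f+\lambda g\|$ belongs to $\Phi$, and $\|k-f\|\le2\lambda$. By (4), $\sigma_Z(k)\ge\sigma_C(k)-2\theta-8r$. Since $Z\subset3B$ and $C\subset2B$, replacing $k$ by $f$ costs at most $10\lambda$. As $8r\le2\lambda$, this proves (8).

Now Lemma 2.1, with parameters $3,\ \delta_1,\ \lambda$, gives a $\delta$-independent subset $Z'\subset Z$ with $\sigma_{Z'}\ge\sigma_C-2\theta-13\lambda$. The number $\delta$ does not depend on $C$, and $H(s)$ follows. ∎

**Proof of Theorem 1.1.** (i) ⇒ (ii). By scaling, it suffices to approximate sets $C\subset B$. They have height at most $L$. Given $\varepsilon\in(0,1)$, Proposition 2.4 with $\theta=\eta=\varepsilon/3$ gives a uniformly independent $Z$ with $h(C,\overline{\operatorname{co}}Z)\le\varepsilon$.

(ii) ⇒ (iii). Let $C\in\mathcal B$ and $\varepsilon\in(0,1)$; again we may assume $C\subset B$. Choose $e\in S^*$ and $x_0\in C$ with $e(x_0)>0$. Put $r=\varepsilon e(x_0)/2$ and

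$$C^+=(1-\varepsilon)\{x\in C:e(x)\ge0\}+\varepsilon x_0\subset C.$$

Then $e\ge2r$ on $C^+$, and every point of $C$ is within $2\varepsilon$ of $C^+\cup(-C^+)$. Choose a uniformly independent $Y$ with $h(\overline{\operatorname{co}}Y,C^+)\le r$. Since $e\ge r$ on $Y$, Lemma 2.1 applies to the two pieces $Y$ and $-Y$. With $\eta=\varepsilon$ it produces a symmetric uniformly independent set $Z$ such that $h(\overline{\operatorname{co}}Z,C)\le4\varepsilon$. For small $\varepsilon$ we have $\overline{\operatorname{co}}Z=B_p$ with $p\in P$. In particular,

$$\text{the α-polytopes belonging to }\mathcal B\text{ are dense in }\mathcal B. \tag{9}$$

Suppose $Z\subset RB$ is $\delta$-independent, and choose $e_z\in S^*$ with $e_z(z)\ge\sigma_{Z\setminus\{z\}}(e_z)+\delta$. Then $0<e_z(z)\le R$. For $f_z=e_z/e_z(z)$ we have $p(z)=p^*(f_z)=f_z(z)=1$. By symmetry, $|f_z(z')|\le1-\delta/R$ for $z'\in Z\setminus\{\pm z\}$. Selecting one point from each pair $\pm z$ shows that $p$ has property α.

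(iii) ⇒ (iv) is trivial.

(iv) ⇒ (i). The vectors $x_i$ in the definition of property α form a uniformly independent set with dense span. Its cardinality is therefore $\operatorname{dens}E$. ∎

## 3. Applications of the Approximation Theorem

In this section $\mathcal X$ denotes either $\mathcal V$ or $\mathcal B$. Write

$$S(C,\psi,t)=\{x\in C:\psi(x)>\sup\psi(C)-t\}.$$

We need an estimate for the vertex of a drop. Suppose $\{z\}\cup A\subset RB$, $e_z\in S^*$ and $e_z(z)\ge\sigma_A(e_z)+\delta$. With $c=\min\{1,\delta/(2R)\}$ and $K=\overline{\operatorname{co}}(\{z\}\cup A)$, we have

$$e_z(z-y)\ge c\|z-y\|\qquad(y\in K). \tag{10}$$

Indeed, this inequality holds on $\{z\}\cup A$ and defines a closed convex set. In particular, an α-polytope $K=\overline{\operatorname{co}}Z$ satisfies (10) at every $z\in Z$, with one constant $c=c(K)\le1$.

**Proof of Theorem 1.3.** Let $\mathcal U_n$ be the union, over all α-polytopes $K\in\mathcal X$, of the balls

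$$\{C\in\mathcal X:h(C,K)<c(K)/n^2\}.$$

It is open, and it is dense by Theorem 1.1 and (9). Fix $C\in\bigcap_n\mathcal U_n$.

Let $\varphi$ be convex and $1$-Lipschitz, and fix $n$. Take an α-polytope $K=\overline{\operatorname{co}}Z$ with $h(C,K)<t:=c/n^2$, where $c=c(K)$. By convexity and continuity there is $z\in Z$ with $\varphi(z)\ge\sup\varphi(K)-t$. The function $\psi=\varphi+e_z/n$ is $2$-Lipschitz, and (10) gives

$$\psi(y)\le\psi(z)+t-\frac cn\|y-z\|\qquad(y\in K).$$

Let $x\in S(C,\psi,t)$ and choose $y\in K$ with $\|x-y\|<t$. Since $\sup\psi(C)\ge\psi(z)-2t$, we have $\psi(y)>\psi(z)-5t$. Hence $\|y-z\|<6/n$ and $\|x-z\|<7/n$. Thus

$$\operatorname{diam}S(C,\varphi+e_z/n,t)\le14/n. \tag{11}$$

Now let $\varphi$ be any convex Lipschitz function, and put

$$G_m=\{f\in E^*:\operatorname{diam}S(C,\varphi+f,t)<1/m\text{ for some }t>0\}.$$

This set is open because $C$ is bounded. Given $f_0$, let $N>0$ be a Lipschitz constant of $\varphi+f_0$. Applying (11) to $(\varphi+f_0)/N$, we find a member of $G_m$ within $N/n$ of $f_0$ for every $n>14m$. So $G_m$ is dense. By Cantor's theorem, $\bigcap_mG_m$ is exactly the set in the statement.

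Property A follows by Stegall's rank one perturbation [21]. Suppose $C=B_p$, and let $T:E\to Y$ be a nonzero operator. Choose an arbitrarily small $f$ such that $\|T\cdot\|+f$ attains its maximum on $B_p$, at $x_0$ say. Write $Tx_0=\|Tx_0\|y_0$ with $\|y_0\|=1$, and put $T_1x=Tx+f(x)y_0$. By the symmetry of $B_p$,

$$\|T_1x\|\le\|Tx\|+|f(x)|\le\|Tx_0\|+f(x_0)=\|T_1x_0\|\qquad(x\in B_p).$$

Thus $T_1$ attains its norm. ∎

To prove Theorem 1.2 for all densities, including those of countable cofinality, we need a local version of the approximation. In the next two results, $E$ contains a uniformly independent set $U$ of infinite cardinality $\tau$, and $D\subset E$ is a fixed set with $|D|\le\tau$.

**Lemma 3.1.** *Let $C\in\mathcal X$, $r>0$, and $G\subset E^*$ with $|G|\le\tau$. There are $K\in\mathcal X$ with $h(K,C)\le r$, a set $Z\subset K$ with $|Z|\le\tau$, a constant $c>0$ and functionals $e_z\in S^*$, such that* (10) *holds for every $z\in Z$ and*

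$$d(x,\operatorname{co}Z)\le d(x,C)\quad(x\in D),\qquad \sigma_Z(g)=\sigma_K(g)\quad(g\in G).$$

**Proof.** There is a closed subspace $F\supset U\cup D$ of density $\tau$ such that $C_F=C\cap F$ satisfies

$$\sigma_{C_F}(g)=\sigma_C(g)\quad(g\in G),\qquad d(x,C_F)=d(x,C)\quad(x\in F). \tag{12}$$

To construct it, let $F_0$ be spanned by $U$, $D$ and a maximizing sequence in $C$ for each $g\in G$. Obtain $F_{n+1}$ from $F_n$ by adjoining, for each $x$ in a dense subset of $F_n$ of cardinality $\tau$, a sequence in $C$ minimizing the distance to $x$. Put $F=\overline{\bigcup_nF_n}$.

The space $F$ is infinite-dimensional and satisfies (i). Apply Theorem 1.1 in $F$, or (9) if $\mathcal X=\mathcal B$, to the closure of $C_F+\frac{2r}3(B\cap F)$. We obtain a bounded $\delta$-independent set $Z\subset F$, where we may take $\delta\le r/3$, such that

$$\sigma_{C_F}+r/3\le\sigma_Z\le\sigma_{C_F}+r$$

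on the unit sphere of $F^*$. Put $K=\overline{\operatorname{co}}(C\cup Z)$. Then $K\in\mathcal X$ and $h(K,C)\le r$. The assertions about $D$ and $G$ follow from (12) and the inclusion $C_F\subset\overline{\operatorname{co}}Z$.

Let $z\in Z$. A norm one functional on $F$ which separates $z$ from $Z\setminus\{z\}$ by $\delta$ attains its supremum over $Z$ at $z$. It therefore also separates $z$ from $C_F$ by $\delta$. Hence

$$d\big(z,\operatorname{co}((Z\setminus\{z\})\cup C_F)\big)\ge\delta.$$

For $y\in\operatorname{co}(Z\setminus\{z\})$ and $0\le t<1$, the number

$$d(z,ty+(1-t)C)=(1-t)\,d\Big(\frac{z-ty}{1-t},C\Big)$$

is unchanged when $C$ is replaced by $C_F$, by (12). Thus $d(z,\operatorname{co}((Z\setminus\{z\})\cup C))\ge\delta$ as well. Now (1) gives (10), with a constant independent of $z$. ∎

**Proposition 3.2.** *Almost every $C\in\mathcal X$ satisfies $d(x,\operatorname{co}\operatorname{sexp}C)=d(x,C)$ for all $x\in D$.*

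**Proof.** We use the Banach–Mazur game, in which two players alternately choose nonempty open sets $O_1\supset O_1'\supset O_2\supset O_2'\supset\cdots$ in $\mathcal X$. A set is residual if the second player has a strategy forcing the intersection to lie in it [11, Theorem 8.33].

The second player keeps a set $G_n\subset E^*$ of cardinality at most $\tau$ and a number $t_n>0$, starting from $G_0=\emptyset$ and $t_0=1$. Given $O_n$, choose $C_n\in O_n$. Apply Lemma 3.1 to $C_n$ and $G_{n-1}$, with $r\le2^{-n}$ so small that the resulting set $K_n$ belongs to $O_n$. Let $Z_n$, $c_n$ and $e_z$ be the other objects obtained, and put

$$\lambda_n=t_{n-1}/2,\qquad \alpha_n=2^{-n}\lambda_nc_n.$$

For each $g\in G_{n-1}$ choose $z\in Z_n$ with $g(z)\ge\sigma_{K_n}(g)-\alpha_n$, and call $g+\lambda_ne_z$ the *successor* of $g$. Let $G_n$ consist of these successors and of all $e_z$, $z\in Z_n$. By (10), each $g\in G_n$ and the point $z$ used to define it satisfy

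$$g(z-y)\ge\lambda_nc_n\|z-y\|-\alpha_n\qquad(y\in K_n). \tag{13}$$

Choose $0<t_n\le t_{n-1}/2$ so that $t_n(4+\operatorname{diam}K_n)\le\alpha_n$ and the open ball of radius $t_n$ about $K_n$ lies in $O_n$. This ball is the answer $O_n'$.

Suppose $C\in\bigcap_nO_n'$. Fix $m$ and $z_m\in Z_m$. Starting with $g_m=e_{z_m}$, take successive successors $g_n\in G_n$, with associated points $z_n\in Z_n$. Since $\|g_{n+1}-g_n\|=t_n/2$, they converge to a functional $g$ with $\|g-g_n\|\le t_n$ and $\|g\|\le2$.

Let $n\ge m$ and $x\in S(C,g,\alpha_n)$. Choose $y\in K_n$ with $\|x-y\|<t_n$. Since $\sigma_C(g)\ge g(z_n)-2t_n$, we have $g(z_n-y)\le\alpha_n+4t_n$. Hence $g_n(z_n-y)\le2\alpha_n$, and (13) gives $\|z_n-y\|\le3\cdot2^{-n}$. Therefore

$$S(C,g,\alpha_n)\subset z_n+4\cdot2^{-n}B\qquad(n\ge m).$$

It follows that $g$ strongly exposes a point of $C$ within $4\cdot2^{-m}$ of $z_m$. As $z_m\in Z_m$ was arbitrary, for every $x\in D$ we obtain

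$$d(x,\operatorname{co}\operatorname{sexp}C)\le d(x,C_m)+4\cdot2^{-m}\le d(x,C)+6\cdot2^{-m}.$$

Let $m\to\infty$. The reverse inequality is trivial. ∎

**Proof of Theorem 1.2.** Put $\kappa=\operatorname{dens}E$. Every convexly independent set $Z$ is the union of the uniformly independent sets

$$\{z\in Z\cap nB:d(z,\operatorname{co}(Z\setminus\{z\}))\ge1/n\},\qquad n=1,2,\dots \tag{14}$$

Thus (a) and (i) are equivalent when $\kappa$ has uncountable cofinality. Both hold when $E$ is separable.

(a) ⇒ (b), (c). There are infinite uniformly independent sets $U_n$ with $\sup_n|U_n|=\kappa$: use (14) if $\kappa$ is uncountable, and a normalized basic sequence otherwise. Write a dense subset of $E$ as $\bigcup_nD_n$ with $|D_n|\le|U_n|$, and apply Proposition 3.2 to each $D_n$. For almost every $C\in\mathcal X$, the distance functions of $C$ and $\operatorname{co}\operatorname{sexp}C$ agree on a dense set. Hence $C=\overline{\operatorname{co}}\operatorname{sexp}C$.

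If a set with nonempty interior is the closed convex hull of its denting points, those points span a dense subspace. This proves (b) ⇒ (d), (c) ⇒ (d), and the assertion about the failure of the conditions.

(d) ⇒ (a). We may assume that $\kappa$ is uncountable. For each $m$, take a maximal $1/m$-separated subset of the denting points of $C$. These sets are convexly independent, by the definition of a denting point. Their union has dense span, so it has cardinality $\kappa$. Splitting them as in (14) and scaling, we obtain infinite $\delta_n$-independent sets $U_n\subset B$ with $\sup_n|U_n|=\kappa$.

Take a biorthogonal sequence $(y_n,y_n^*)$ with $\|y_n\|=1$ and $\|y_n^*\|\le N$. Passing to a subset of the same cardinality, assume that $y_n^*$ oscillates by at most $\delta_n/16$ on $U_n$. Put

$$t=\frac1{8(N+1)},\qquad Z=\bigcup_n(y_n+tU_n).$$

Then $|Z|=\kappa$. Given $z=y_n+tu$, choose $e\in S^*$ separating $u$ from $U_n\setminus\{u\}$ by $\delta_n$, and put $g=y_n^*+e/8$. For the other points $z'$ of $y_n+tU_n$ we have $g(z-z')\ge t\delta_n/16$. For $z'\in y_j+tU_j$ with $j\ne n$,

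$$g(z-z')\ge1-\tfrac14-2t(N+1)=\tfrac12.$$

So $Z$ is convexly independent. ∎

**Corollary 3.3.** *Consider the assertion that, in every Banach space of density $\aleph_1$, almost every closed convex bounded set is the closed convex hull of its strongly exposed points. It is true under Martin's Maximum and false under the continuum hypothesis. Under Martin's Maximum, almost every equivalent norm on each such space also has property A.*

**Proof.** Under Martin's Maximum every nonseparable Banach space has an uncountable biorthogonal system (Todorcevic [22]). Its vectors are convexly independent, so Theorems 1.2 and 1.3 apply.

Under the continuum hypothesis there is Kunen's space, which has density $\aleph_1$ and is hereditarily Lindelöf in its weak topology (see [16] and [12, Section 4]). A convexly independent set is weakly discrete, so in this space it is countable. Hence (a) fails. ∎

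The use of Kunen's space as an obstruction to renormings with many denting points is due to Jiménez Sevilla and Moreno [9]. We do not know whether a space failing (a) can be constructed in ZFC. Such a space would have no biorthogonal system of cardinality equal to its density; compare [12, Question 2.4].

## 4. The Dual Case and the Metric Projection

In the dual case no independent set is required, since fewer than $\operatorname{dens}E$ vectors can always be annihilated by a nonzero functional. Transfinite choices of this kind go back to Partington [18]. We combine them with a rule for discarding indices.

**Proof of Theorem 1.4.** The map taking $K$ to its support function $l(x)=\max_{k\in K}k(x)$ is an isometry of $\mathcal V^*$ onto the space of continuous sublinear functionals, with the metric of uniform convergence on $B$. Moreover, $x$ $w^*$-strongly exposes $K$ exactly when $l$ is Fréchet differentiable at $x$ (see [5, Section 4]).

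(a) *Denseness.* By scaling, assume that $K$ lies in the dual unit ball. Let $\varepsilon\in(0,1)$, $\kappa=\operatorname{dens}E$, and let $\{x_\xi:\xi<\kappa\}$ be dense in the unit sphere of $E$. Choose recursively $u_\xi^*\in S^*$ and $u_\xi\in2B$ such that

$$u_\xi^*(u_\xi)=1,\qquad u_\xi^*(x_\zeta)=0\quad(\zeta\le\xi),\qquad u_\xi^*(u_\zeta)=0\quad(\zeta<\xi).$$

Put $y_\xi=x_\xi+\varepsilon u_\xi$. Choose $k_\xi\in K$ with $k_\xi(y_\xi)=l(y_\xi)$, and put $g_\xi=k_\xi+\varepsilon u_\xi^*$. Then

$$g_\xi(y_\xi)=l(y_\xi)+\varepsilon^2,\qquad g_\xi(y_\zeta)=k_\xi(y_\zeta)\le l(y_\zeta)\quad(\zeta<\xi).$$

Define $A\subset\kappa$ recursively, admitting $\xi$ if and only if $g_\zeta(y_\xi)\le l(y_\xi)$ for all previously admitted $\zeta$. It follows that

$$g_\zeta(y_\xi)\le l(y_\xi)=g_\xi(y_\xi)-\varepsilon^2\qquad(\zeta,\xi\in A,\ \zeta\ne\xi). \tag{15}$$

Let $l_1=\sup_{\xi\in A}g_\xi$. Clearly $l_1\le l+\varepsilon\|\cdot\|$. Also $l_1(y_\xi)\ge l(y_\xi)$ for every $\xi$, whether admitted or not. Since $l_1-l$ is $3$-Lipschitz and $\|x_\xi-y_\xi\|\le2\varepsilon$, we get $|l_1-l|\le6\varepsilon$ on $B$.

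If $l$ is an equivalent norm, use $|g_\zeta(y_\xi)|$ in the admission rule and put $l_1=\sup_{\xi\in A}|g_\xi|$. The same estimates hold, with an absolute value on the left of (15). For small $\varepsilon$, $l_1$ is an equivalent norm. Since $l(y_\xi)\le3$, the pairs $(y_\xi/g_\xi(y_\xi),g_\xi)$, $\xi\in A$, give it property β with $\rho=3/(3+\varepsilon^2)$.

(b) *Residuality.* The function $l_1$ is the support function of the $w^*$-closed convex hull $K_1$ of $Z=\{g_\xi:\xi\in A\}$, or of $Z=\{\pm g_\xi:\xi\in A\}$ in the case of norms. By (15), every point $z\in Z$ is separated from the others, with gap $\varepsilon^2/3$, by a unit vector $e_z\in E$. The dual norm is $w^*$-lower semicontinuous, so inequality (10) defines a $w^*$-closed convex set. It therefore holds on $K_1$, with a constant independent of $z$.

Define open dense sets $\mathcal U_n$ as in the proof of Theorem 1.3, using the sets $K_1$ in place of α-polytopes. This is done in $\mathcal V^*$, or in the space of dual unit balls. For $\varphi\in E$, regarded as a function on $E^*$, the suprema over $Z$ and $K_1$ agree. The proof of (11), and the paragraph following it, therefore apply with all functionals taken from $E$.

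Thus every $K\in\bigcap_n\mathcal U_n$ is $w^*$-strongly exposed by a dense $G_\delta$ set of vectors. This gives the differentiability assertions. The last assertion follows by separation. ∎

We turn to nearest points. The first part of the next proof is a classical argument in the spirit of Petunin and Plichko [19].

**Lemma 4.1.** *If $E$ is not reflexive, there is a separable closed subspace $V\subset E^*$ such that, for every $p\in P$, some nonzero $f\in V$ does not strongly expose $B_p$.*

**Proof.** Suppose that all nonzero members of a closed subspace $V$ strongly expose $B_p$. We show that the restriction map $Q:E\to V^*$ is onto. Use the norms induced by $p$. Let $\psi\in V^*$ have norm one and attain its norm at a unit vector $f\in V$. Extend $\psi$ to $x^{**}\in E^{**}$ of norm one. By Goldstine's theorem, some net in $B_p$ converges $w^*$ to $x^{**}$. This net maximizes $f$, so it converges in norm, and $\psi\in Q(B_p)$. By the Bishop–Phelps theorem, $Q(B_p)$ is dense in the unit ball of $V^*$. Hence $Q$ is onto.

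If the conclusion of the lemma fails, it follows that each member of $E^{**}$ agrees with some member of $E$ on any given separable subspace of $E^*$. We deduce that $E$ is reflexive.

Let $Y\subset E$ be a separable closed subspace and $y^{**}\in Y^{\perp\perp}$. Take a separable closed $V\subset E^*$ which is $1$-norming for $Y$, and put $N=\bigcap_{f\in V}\ker f$. Then $\|y+n\|\ge\|y\|$ for $y\in Y$ and $n\in N$. Consequently $Y+N$ is closed and $E^*=N^\perp+Y^\perp$.

Choose $x\in E$ agreeing with $y^{**}$ on $V$. Given $f\in N^\perp$, choose $x'$ agreeing with $y^{**}$ on $V+\mathbb Rf$. Since $x-x'\in N$, we have $f(x)=y^{**}(f)$. In particular $(Y+N)^\perp$ annihilates $x$, so $x=y+n$ with $y\in Y$ and $n\in N$. Now $y^{**}$ and $y$ agree on both $N^\perp$ and $Y^\perp$, whence $y^{**}=y$. Every separable closed subspace of $E$ is thus reflexive, and so is $E$. ∎

**Proof of Theorem 1.5.** Suppose that $E$ is not reflexive, and take $V$ from Lemma 4.1. It has cardinality $\mathfrak c$. Since $\operatorname{dens}E\ge\mathfrak c$ and $\mathfrak c$ has uncountable cofinality, $E$ contains a $1/n$-separated set of cardinality $\mathfrak c$ for some $n$. After scaling, we have a $5$-separated family $\{x_f:f\in V\setminus\{0\}\}$. The set

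$$M=\bigcup_{f\in V\setminus\{0\}}\big(x_f+(B\cap\ker f)\big)$$

is closed, because its pieces are closed and at mutual distance at least $3$.

Fix $p\in P$ and choose a nonzero $f\in V$ which does not strongly expose $B_p$. There is a nonconvergent sequence $b_n\in B_p$ with $f(b_n)\to p^*(f)$ and $f(b_n)>p^*(f)/2$. Let $x=x_f+w$, where $f(w)\ne0$, and put

$$m_n=x-\frac{f(w)}{f(b_n)}\,b_n\in x_f+\ker f.$$

The numbers $p(x-m_n)$ tend to $|f(w)|/p^*(f)$, the $p$-distance from $x$ to this hyperplane. For all sufficiently small $w$, every $m_n$ lies in $M$, and the other pieces of $M$ are farther from $x$ than the hyperplane is. Then $(m_n)$ is a nonconvergent minimizing sequence. These points $x$ fill a nonempty open set. This proves the last assertion, and with it (B) ⇒ (A).

The implication (A) ⇒ (B) combines known results and needs no assumption on the density. A reflexive space has an equivalent locally uniformly rotund norm [23], and such norms are then residual in $P$ [3]. For each of them, the points having a nearest point in a given nonempty closed set $M$ are dense (Lau [14]).

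Let $m\ne x$ be nearest to $x$. After translating and scaling, assume $x=0$ and $p(m)=1$. If $0<t<1$ and $(m_n)$ is minimizing for $tm$, then $w_n=(m_n-tm)/(1-t)$ satisfies $p(w_n)\to1$ and $p(tm+(1-t)w_n)\ge1$. Local uniform rotundity gives $w_n\to m$, and so $m_n\to m$. The problem is also well posed at every point of $M$. Hence the points of well posedness are dense.

They form a $G_\delta$ set: for each $k$, the condition that $\{y\in M:p(x-y)<\inf_{m\in M}p(x-m)+t\}$ have diameter less than $1/k$ for some $t>0$ is open in $x$. ∎

Together with [5, Theorem 4.11], this shows that under the continuum hypothesis (B) holds exactly when $E$ is separable or reflexive. We leave open the case of nonreflexive spaces with $\aleph_1\le\operatorname{dens}E<\mathfrak c$.
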